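# How Many Paths Does Uncertainty-Aware Provisioning Need? A Tight Trade-off for Reserved Capacity on Grids

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bi and Tang provision a network by splitting independent Gaussian demands over predetermined paths. We ask how far the capacity reserved above the mean load can be lowered when each demand may use any $K$ paths. Consider one traffic scenario, unit prices, violation probability $\epsilon\le1/4$, and demands of standard deviation $\Theta(\sigma)$ between all pairs of $n$ nodes. For $K\le n$, we prove that every network of at most quadratic growth needs a reserve of $\Omega\big(\sigma n^{3/2}\log n\sqrt{\log(n/\epsilon)/\log 2K}\big)$, and that the square grid attains this bound with shortest paths. On the grid, $K$ paths therefore lose a factor $\Theta(\sqrt{\log n/\log 2K})$ in reserve against unrestricted splitting. For fixed $K$ and sufficiently small $\epsilon$, this order is the worst possible among networks with symmetric prices and freely chosen paths.**

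## I. Introduction

A link that carries fluctuating traffic needs some capacity above its mean load. Bi and Tang [1] size this reserve through a joint chance constraint, which they approximate by a second-order cone program. Their approximation guarantee compares designs on the same predetermined paths, and their experiment uses two paths per demand. It leaves open how much more could be saved with better paths, or with more of them.

Earlier work on this question falls into two groups. The first studies congestion. A few paths per demand perform well in practice [2], and Zuzic, Haeupler and Roeyskoe [3] prove that, for 0/1 demands, every additional path improves the competitive ratio polynomially. Hajiaghayi, Kleinberg and Leighton [4] give lower bounds on grids. In these works the capacities are given, and the paths must be chosen before the traffic matrix is known. In provisioning, the statistics are known and the capacities are designed together with the paths.

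The second group studies economies of scale. With one path per demand, the standard deviation of a link load is the square root of a sum of variances, which gives Gilbert's network problem [5] with exponent $1/2$. This exponent is critical in the plane [6], [7]. For uniform traffic at this exponent, Aldous [6] constructs hierarchical networks and proves a lower bound that differs from their cost by a logarithm. In general undirected networks, tree embeddings [8], [9] give single-path designs within a logarithmic factor. These results do not describe the effect of splitting a demand over $K$ paths, which reduces variance and makes the problem convex when $K$ is unrestricted.

In this paper, we determine that effect for a single traffic scenario.

1. With unit prices, all-pairs traffic and $\epsilon\le1/4$, we bound the reserve from below in every network whose balls of radius $r$ contain $O(r^2)$ nodes. The bound applies to the exact chance constraint and to every choice of paths, split ratios and capacities.
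2. On the square grid with comparable variances, we match this bound for every $K$ using shortest paths. A reserve within a constant factor of the unrestricted optimum is possible there if and only if $K=n^{\Omega(1)}$.
3. In any network with symmetric prices, $N$ demands, $L$ links and $\epsilon\le\min\{1/4,1/L\}$, one freely chosen path per demand loses only $O(\sqrt{\log 2N})$ in reserve. These paths need not be shortest paths.

To our knowledge, the trade-off in $K$ is new. All these ratios concern the reserve, not the total cost including the mean load.

Section II describes the model. Section III proves the lower bound, and Section IV gives the matching construction. Section V treats general networks, and Section VI compares several provisioning rules on the grid.

## II. Network and Traffic Model

We use the model of [1] with one seasonal scenario. There are $n$ nodes and $L$ directed links, and link $l$ has price $p_l>0$ per unit of capacity. The $N$ demands have volumes
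$$D^i=d_i+\sigma_iW^i,$$
where $d_i,\sigma_i>0$ and the $W^i$ are independent standard normal variables. A routing splits each demand over simple paths from its source to its destination. Let $x_{li}$ be the fraction of demand $i$ that uses link $l$. The load $Y_l=\sum_i x_{li}D^i$ has mean and variance
$$y_l=\sum_i x_{li}d_i,\qquad b_l=\sum_i x_{li}^2\sigma_i^2 .$$

A design consists of a routing and capacities $c_l$. It is *feasible* if
$$\Pr\Big(\bigcup_l\{Y_l>c_l\}\Big)\le\epsilon. \tag{1}$$
We always assume $0<\epsilon\le1/4$. The *margin* of link $l$ is $h_l=c_l-y_l$, and the *reserve* of the design is
$$H=\sum_l p_lh_l .$$
We write $H_K$ for the infimum of $H$ over feasible designs with at most $K$ paths per demand, the paths being chosen freely. The quantity $H_\infty$ has no limit on the number of paths.

Let $z(\epsilon)$ be the upper $\epsilon$-quantile of the standard normal distribution, so that $z(\epsilon)=\Theta(\sqrt{\log(1/\epsilon)})$. Every feasible design satisfies
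$$h_l\ge z(\epsilon)\sqrt{b_l}\ge0. \tag{2}$$
Conversely, by the union bound, the margins
$$h_l=z(\epsilon/L)\sqrt{b_l} \tag{3}$$
are feasible for any routing. This is the rule behind the cone program of [1]. Its reserve is $z(\epsilon/L)F$, where
$$F=\sum_l p_l\sqrt{b_l}.$$

Sections III and IV use unit prices and *all-pairs traffic*, meaning one demand for each ordered pair of distinct nodes. There the network is strongly connected and has no parallel links, and distance is the number of hops with directions ignored. The network has *growth constant* $\gamma$ if every ball of radius $r\ge1$ contains at most $\gamma r^2$ nodes. The square grid has growth constant $5$. We write
$$\Phi_K=n^{3/2}\log n\,\sqrt{\frac{\log(n/\epsilon)}{\log(2\min\{K,n\})}} .$$

## III. A Lower Bound on the Reserve

*Theorem 1:* For every $\gamma$ there are $c>0$ and $n_0$ with the following property. Suppose a network has $n\ge n_0$ nodes, growth constant $\gamma$, unit prices, and all-pairs traffic with $\sigma_i\ge\sigma$ for all $i$. Then, for all $1\le K\le\infty$ and $0<\epsilon\le1/4$,
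$$H_K\ge c\,\sigma\,\Phi_K .$$

The proof has two parts. First, distant regions carry independent local traffic, so most regions need margins of order $\sqrt{\log n}$ local standard deviations. Second, a demand with $K$ paths can use only $K$ links of each cut around its source, and one link can be useful to such cuts on only $O(\log 2K)$ distance scales.

Fix a feasible design, and put
$$R=\lfloor n^{1/4}\rfloor,\qquad \tau=\max\Big\{z(\epsilon),\ \tfrac12\sqrt{\ln n}\Big\}.$$
Note that $\tau=\Theta(\sqrt{\log(n/\epsilon)})$.

### A. Margins for Local Traffic

Let $I_l$ be the set of demands whose source is within distance $R$ of the head of link $l$, and let
$$w_l^2=\sum_{i\in I_l}x_{li}^2\sigma_i^2 .$$
Call $l$ *thin* if $h_l<\tau w_l$. Call a node *good* if no thin link has its head within distance $R$ of that node.

*Lemma 2:* If $n$ is sufficiently large in terms of $\gamma$, at least $3n/4$ nodes are good.

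*Proof:* We use the second-moment argument for Gaussian mixtures that is standard in detection theory [10]. We may assume that some link is thin. By (2), this forces $\tau>z(\epsilon)$, so $e^{\tau^2}=n^{1/4}$.

Choose a maximal family $l_1,\dots,l_\nu$ of thin links whose heads are pairwise more than $2R$ apart. The sets $I_{l_j}$ are disjoint, and $w_{l_j}>0$. Define $e_j\in\mathbb R^N$ to have entries $x_{l_ji}\sigma_i/w_{l_j}$ on $I_{l_j}$ and zero elsewhere. These vectors are orthonormal. Hence
$$Z=\frac1\nu\sum_{j=1}^{\nu}\exp\big(\tau\langle e_j,W\rangle-\tau^2/2\big)$$
has mean $1$ and variance $(e^{\tau^2}-1)/\nu$.

Let $\mathcal S$ be the event that no link overflows. The $j$th exponential is the density of $W+\tau e_j$ with respect to the law of $W$. This shift raises the mean load of $l_j$ by $\tau w_{l_j}>h_{l_j}$, so after the shift $\mathcal S$ has probability at most $1/2$. Therefore $\mathrm E[Z\mathbf 1_{\mathcal S}]\le1/2$, while $\Pr(\mathcal S)\ge3/4$. By the Cauchy–Schwarz inequality,
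$$\frac14\le \mathrm E[(1-Z)\mathbf 1_{\mathcal S}]\le\sqrt{n^{1/4}/\nu}.$$
Thus $\nu\le16n^{1/4}$.

By maximality, every node that is not good lies within $3R$ of one of the $\nu$ heads. There are at most $9\gamma R^2\nu\le144\gamma n^{3/4}$ such nodes, which is at most $n/4$ for large $n$. ∎

### B. Cuts Around the Sources

For a node $s$ and an integer $1\le r\le R$, let $C(s,r)$ be the set of links with tail at distance $r-1$ and head at distance $r$ from $s$. For fixed $s$, these cuts are disjoint. Put $\bar K=\min\{K,L\}$. Let $T(s,r)$ be the sum of the $\bar K$ largest margins in $C(s,r)$, or of all its margins if there are fewer.

Suppose demand $i$ starts at $s$ and ends at distance at least $R$. Each of its paths meets $C(s,r)$. Selecting one link of the cut from each path gives at most $\bar K$ links on which the fractions $x_{li}$ sum to at least $1$. By Cauchy–Schwarz,
$$\sum_{l\in C(s,r)}\frac{x_{li}^2}{h_l}\ge\frac1{T(s,r)}. \tag{4}$$
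Terms with $x_{li}=0$ are omitted, and the remaining terms have $h_l>0$ by (2).

Give the pair $(s,r)$ weight $1/r$. For a parameter $\lambda>0$, call the pair *wide* if $T(s,r)>2\lambda r$.

*Lemma 3:* The wide pairs have total weight at most $2\gamma H(1+\ln\bar K)/\lambda$.

*Proof:* For real $r>0$, define
$$\varphi_l(r)=\begin{cases}\min\{1,\ h_l/(\lambda r)\}, & r<\bar Kh_l/\lambda,\\ 0,&\text{otherwise.}\end{cases}$$
Margins of size at most $\lambda r/\bar K$ contribute at most $\lambda r$ to $T(s,r)$. In a wide pair, the larger margins therefore sum to more than $\lambda r$, which implies
$$\sum_{l\in C(s,r)}\varphi_l(r)\ge1 .$$
So the total weight of wide pairs is at most
$$\sum_l\ \sum_{(s,r):\,l\in C(s,r)}\frac{\varphi_l(r)}r .$$

In the inner sum, $r$ is the distance from $s$ to the head of $l$. At most $\gamma r^2$ nodes are within distance $r$ of that head, and $\varphi_l(r)/r$ is nonincreasing. Summation by parts bounds the inner sum by
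$$\gamma\sum_{r\ge1}(2r-1)\frac{\varphi_l(r)}r\le2\gamma\int_0^\infty\varphi_l(r)\,dr=\frac{2\gamma h_l}{\lambda}(1+\ln\bar K).$$
Summing over $l$ proves the lemma. ∎

*Proof of Theorem 1:* Let $S=\sum_{r=1}^R1/r\ge\frac14\ln n$. All pairs together have weight $nS$. Choose
$$\lambda=\frac{8\gamma H(1+\ln\bar K)}{nS}.$$
By Lemma 3, the wide pairs have weight at most $nS/4$. By Lemma 2, so do the pairs whose node is not good. Hence the pairs that have a good node and are not wide have weight at least $nS/2$.

A link that is not thin satisfies $w_l^2\le h_l^2/\tau^2$. If $s$ is good, no link of $C(s,r)$ is thin, and every demand starting at $s$ belongs to $I_l$ for each $l\in C(s,r)$. Consequently,
$$\frac H{\tau^2}\ \ge\sum_{\substack{l\text{ not thin}\\ h_l>0}}\frac{w_l^2}{h_l}\ \ge\ \sigma^2\sum_{s\text{ good}}\ \sum_{i\text{ from }s}\ \sum_{r=1}^R\ \sum_{l\in C(s,r)}\frac{x_{li}^2}{h_l}.$$

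For large $n$, each source has at least $n-\gamma R^2\ge n/2$ destinations at distance at least $R$. Apply (4) to these demands and to the pairs that are not wide:
$$\frac H{\tau^2}\ge\sigma^2\cdot\frac n2\cdot\frac1{2\lambda}\cdot\frac{nS}2=\frac{\sigma^2n^3S^2}{64\gamma H(1+\ln\bar K)} .$$
Therefore
$$H\ge\frac{\sigma\tau\,n^{3/2}\ln n}{32\sqrt{\gamma(1+\ln\bar K)}} .$$
Since $L\le\gamma n$, the theorem follows. ∎

## IV. A Matching Design on the Grid

Consider the grid with nodes $\{1,\dots,m\}^2$, so $n=m^2$, with a link in each direction between neighbors. We build on the hierarchical lattice routing of Aldous [6], in which lines whose numbers are divisible by higher powers of two serve as larger trunks. With $K$ paths, we can make about $\log_2 2K$ consecutive levels share the same trunks. Their traffic is then combined inside one square root.

*Theorem 4:* Suppose the grid has unit prices and all-pairs traffic with $\sigma_i\le\kappa\sigma$. For every $K$ there is a routing with at most $K$ shortest paths per demand for which the margins (3) give a reserve of $O(\kappa\sigma\Phi_K)$.

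*Proof:* We may assume $K\le m$, since $\Phi_m=O(\Phi_\infty)$. Put $\beta=1+\lfloor\log_2K\rfloor$, and for $k\ge0$ define
$$g_k=2^{\beta\lfloor k/\beta\rfloor},\qquad U_k=\{2^k-1,\dots,2^{k+1}-2\}.$$
The windows $U_k$ partition the nonnegative integers. Any $2^k$ consecutive integers contain exactly $2^k/g_k$ multiples of $g_k$, and
$$g_k/2^k\ge1/K. \tag{5}$$

**A random path.** Fix a demand from $s$ to $t$, and let $\Delta$ be the smaller of its horizontal and vertical extents. Let $J\ge0$ be the largest integer with $2(2^{J+1}-2)\le\Delta$. Then $\Delta<2^{J+3}$.

For $0\le k\le J$, choose a waypoint $P_k$ as follows. Each coordinate of $P_k$ is uniform among the multiples of $g_k$ whose offset from $s$, measured toward $t$, lies in $U_k$. Choose $P'_k$ in the same way with $s$ and $t$ exchanged. All offsets are at most $\Delta/2$, so the sequence
$$s=P_0,\ P_1,\dots,P_J,\ P'_J,\dots,P'_1,\ P'_0=t$$
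is monotone in each coordinate. Join consecutive waypoints by a horizontal segment followed by a vertical one. The result is a shortest path. Let $\tilde x_{li}$ be the probability that it contains link $l$.

**Where the path can go.** We consider horizontal links. Vertical links are handled by reversing the path and exchanging the axes.

Let $l$ lie in row $\eta$, and suppose $\tilde x_{li}>0$. Let $k=k(l,i)$ be the index for which $U_k$ contains the distance from row $\eta$ to the nearer of the rows of $s$ and $t$. Every horizontal segment lies in the row of its initial waypoint, and only $P_k$ and $P'_k$ can lie in row $\eta$. Hence
$$g_k\mid\eta,\qquad \tilde x_{li}\le2g_k/2^k. \tag{6}$$
Moreover, at least one of the following holds:

- (a) $s$ or $t$ is within $2^{k+3}$ of $l$ in both coordinates;
- (b) the rows of $s$ and $t$ are both within $2^{k+3}$ of row $\eta$.

Indeed, (a) holds for a segment between two waypoints attached to the same endpoint. For the middle segment we have $k=J$. Then (a) holds if $\Delta$ is the horizontal extent, and (b) holds if it is the vertical extent.

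For given $l$ and $k$, only $O(4^kn)$ demands satisfy (a) or (b).

**Reduction to $K$ paths.** The vector $(K\tilde x_{li})_l$ is a flow of value $K$ within the integer capacities $\lceil K\tilde x_{li}\rceil$. By the integrality theorem for maximum flows, these capacities admit an integral flow of value $K$. All its links point toward $t$, so it decomposes into $K$ shortest paths. Give each path the fraction $1/K$.

The resulting routing $x$ vanishes wherever $\tilde x$ does. Elsewhere, by (5) and (6),
$$x_{li}\le\tilde x_{li}+1/K\le3g_k/2^k .$$

**The reserve.** Group the demands using $l$ by their index $k$. Each value of $g_k$ occurs for $\beta$ indices, so
$$b_l\le O(\kappa^2\sigma^2n)\sum_{k:\ g_k\mid\eta}g_k^2=O(\kappa^2\sigma^2n\beta)\sum_{j:\ 2^{\beta j}\mid\eta}4^{\beta j}.$$
It follows that
$$\sqrt{b_l}\le O(\kappa\sigma\sqrt{n\beta})\sum_{j:\ 2^{\beta j}\mid\eta}2^{\beta j}.$$
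Only $j\le(\log_2m)/\beta$ can occur. For each such $j$, at most $m/2^{\beta j}$ row numbers are divisible by $2^{\beta j}$, and each row has fewer than $2m$ links. Summing over all links gives
$$F=O\Big(\kappa\sigma n^{3/2}\sqrt\beta\,\Big(1+\frac{\log_2m}\beta\Big)\Big)=O\Big(\frac{\kappa\sigma n^{3/2}\log n}{\sqrt\beta}\Big).$$
Multiplying by $z(\epsilon/L)=O(\sqrt{\log(n/\epsilon)})$ completes the proof. ∎

Let $M$ be the cost of carrying the mean traffic on shortest paths. Every routing has $\sum_ly_l\ge M$, with equality for the routing above. Theorems 1 and 4 thus also determine the order of the excess of the optimal total cost over $M$.

*Corollary 5:* Fix $\kappa$. On large square grids with unit prices and all-pairs traffic satisfying $\sigma\le\sigma_i\le\kappa\sigma$, the least total cost of a feasible design with $K$ paths per demand is $M+\Theta(\sigma\Phi_K)$. Moreover, uniformly in $0<\epsilon\le1/4$ and $1\le K\le n$,
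$$\frac{H_K}{H_\infty}=\Theta\left(\sqrt{\frac{\log n}{\log 2K}}\right).$$

Combining Theorem 1 with (3) also gives $F=\Omega(\sigma n^{3/2}\log n)$ for every single-path routing. So the logarithm in the critical construction of [6] cannot be removed for networks confined to the grid.

## V. General Networks

We now allow arbitrary topologies, prices and demands. The prices are *symmetric* if every link has a reverse link of the same price.

*Theorem 6:* In a connected network with symmetric prices and $N$ demands, for every routing with value $F$ there is a single-path routing, on possibly different paths, with value
$$F'=O\big(\sqrt{\log 2N}\big)F.$$
In particular, if $\epsilon\le\min\{1/4,1/L\}$, then $H_1=O(\sqrt{\log 2N})\,H_\infty$.

By Corollary 5, grids attain the order $\sqrt{\log N}$ for every fixed $K$.

The proof regards the standard deviations as electrical conductances, in the spirit of [11], and uses a Nash-Williams type estimate [12]. It organizes the hubs by volume rather than distance, an idea familiar from measured descent [13].

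*Proof:* The second statement follows from the first by (2) and (3), because $z(\epsilon/L)=O(z(\epsilon))$ in the stated range. For the first, put $u_l=\sqrt{b_l}$ and define
$$\omega_i=\sum_{l:\ x_{li}>0}\frac{p_lx_{li}^2}{u_l}.$$
Then
$$\sum_i\sigma_i^2\omega_i=F. \tag{7}$$

Regard each link as an undirected segment of length $p_l$ with mass density $u_l$. The total mass is $F$. We now write $\operatorname{dist}$ for distance in this continuous network. By symmetry of the prices, it agrees on nodes with the price of a cheapest directed path.

**Hubs.** Let $J=\lceil\log_{100}2N\rceil$ and $V_k=100^{k-J}F$ for $0\le k\le J$. The mass of a closed ball is continuous in its radius. Let $\rho_k(v)$ be the least radius at which the ball around node $v$ has mass $V_k$. Inclusion of balls gives
$$|\rho_k(v)-\rho_k(v')|\le\operatorname{dist}(v,v').$$

For $1\le k\le J$, scan the nodes in nondecreasing order of $\rho_k$. Put $v$ into the hub set $\mathcal C_k$ if its ball of radius $\rho_k(v)$ is disjoint from the balls of the hubs already chosen. Then $|\mathcal C_k|\le F/V_k$, and each node $v$ has a hub $\pi_k(v)\in\mathcal C_k$ within distance $2\rho_k(v)$. In particular, $\mathcal C_J$ is a single node.

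Let $\mathcal C_0$ be the set of demand endpoints. It too satisfies $|\mathcal C_0|\le2N\le F/V_0$.

**Routes.** A *leg* is an ordered pair of nodes, realized by a fixed cheapest path. For a demand from $s$ to $t$, start with $(s',t')=(s,t)$. At step $k=1,\dots,J$, let $\ell=\operatorname{dist}(s',t')$ and proceed as follows.

- If $\max\{\rho_k(s'),\rho_k(t')\}>2\ell$, use the direct leg from $s'$ to $t'$ and stop.
- Otherwise, use the legs from $s'$ to $\pi_k(s')$ and from $\pi_k(t')$ to $t'$. Replace $(s',t')$ by $(\pi_k(s'),\pi_k(t'))$.

If the process does not stop early, the two nodes coincide after step $J$. The legs thus form a walk from $s$ to $t$, from which we extract a simple path. Legs of length zero are ignored.

**Few legs are used.** At step $k$, both current nodes lie in $\mathcal C_{k-1}$. Over all demands, the second rule therefore uses at most $2|\mathcal C_{k-1}|$ distinct legs. At step $1$, the first rule uses at most $N\le F/V_0$ legs.

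Consider a direct leg at a step $k\ge2$ with $\rho_k(s')>2\ell>0$. The level-$(k-1)$ ball of $t'$ does not contain $s'$, so its radius is less than $\ell$. It therefore lies inside the level-$k$ ball of $s'$, whose mass is $100V_{k-1}$. The level-$(k-1)$ balls of hubs are disjoint, so each $s'$ has at most $100$ such partners $t'$. The case $\rho_k(t')>2\ell$ is symmetric.

Altogether, the number of distinct legs at step $k$ is at most
$$202F/V_{k-1}=20200F/V_k. \tag{8}$$

**The legs are short.** For a sequence $w=(w_1,\dots,w_J)$, put $\|w\|^2=\sum_kw_k^2/V_k$. Shifting a sequence one place to the right, and inserting a zero, gives a sequence of norm at most $\|w\|/10$.

Fix demand $i$. Let $a_k$ be the total length of its legs at step $k$, with $a_k=0$ after it stops. Let $A_k=a_1+\dots+a_k$ and $A_0=0$. For $v\in\{s,t\}$, define
$$r_k(v)=\min\{\rho_k(v),\operatorname{dist}(s,t)\}\quad(k\ge1),\qquad r_0(v)=0.$$
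Under either rule,
$$a_k\le2\min\{\rho_k(s'),2\ell\}+2\min\{\rho_k(t'),2\ell\}.$$
At step $k$ we have $\operatorname{dist}(s,s')\le A_{k-1}$ and $\ell\le\operatorname{dist}(s,t)+A_{k-1}$. So the first minimum is at most $2r_k(s)+2A_{k-1}$, and the second is bounded in the same way. Hence
$$A_k\le9A_{k-1}+4r_k(s)+4r_k(t).$$
Taking norms and rearranging,
$$\|a\|\le\|A\|\le40\big(\|r(s)\|+\|r(t)\|\big). \tag{9}$$

Next, fix $v\in\{s,t\}$ and put $\delta_k=r_k(v)-r_{k-1}(v)$. The annulus
$$\Gamma_k=\{q:\ r_{k-1}(v)<\operatorname{dist}(v,q)\le r_k(v)\}$$
has mass at most $V_k$. Every path from $s$ to $t$ has length at least $\delta_k$ inside it. Averaging over the original paths of demand $i$ and applying Cauchy–Schwarz gives
$$\delta_k^2\le\Big(\int_{\Gamma_k}x_{li}\Big)^2\le V_k\int_{\Gamma_k}\frac{x_{li}^2}{u_l},$$
where the integrals are with respect to length. The annuli are disjoint, so $\|\delta\|^2\le\omega_i$.

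Since $r_k(v)=r_{k-1}(v)+\delta_k$, the shift bound gives $\|r(v)\|\le\frac{10}9\sqrt{\omega_i}$. Together with (9), this yields
$$\|a\|\le90\sqrt{\omega_i}. \tag{10}$$

**The new value.** For a leg $e$ used at step $k$, let $|e|$ be its length, and let $v_{k,e}$ be the sum of $\sigma_i^2$ over the demands using it at that step. The new variance on a link is at most the sum of $v_{k,e}$ over the legs containing it. By subadditivity of the square root and Cauchy–Schwarz,
$$F'\le\sum_{k,e}|e|\sqrt{v_{k,e}}\le\Big(\sum_{k,e}V_k\Big)^{1/2}\Big(\sum_{k,e}\frac{|e|^2v_{k,e}}{V_k}\Big)^{1/2}.$$
By (8), the first sum on the right is at most $20200JF$. By (10) and (7), the second is at most $90^2F$. Thus $F'=O(\sqrt J)F$. ∎

The freedom to choose paths is essential in Theorem 6. If each demand must select its paths from a prescribed list, the loss can be polynomial.

*Proposition 7:* Suppose each demand has a prescribed list of admissible paths. For any fixed $N$ and $K$, the supremum over instances of the ratio between the least $F$ with $K$ admissible paths per demand and the least $F$ with all admissible paths is $\sqrt N$.

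*Proof:* Let $\ell_i$ be the price of a cheapest admissible path for demand $i$. Routing on these paths gives a value of at most $\sum_i\sigma_i\ell_i$. On the other hand, every admissible routing satisfies
$$F\ge\frac1{\sqrt N}\sum_lp_l\sum_i\sigma_ix_{li}\ge\frac1{\sqrt N}\sum_i\sigma_i\ell_i .$$
This proves the upper bound.

For the lower bound, take a prime $P>NK$ and a chain of $P$ hops, each consisting of $P$ parallel links. Index both the hops and the links within a hop by $\mathbb Z_P$. All prices and variances equal $1$, and all demands traverse the whole chain. Demand $i\in\{1,\dots,N\}$ has one admissible path for each $a\in\mathbb Z_P$, which uses link $a+ij$ in hop $j$.

Uniform splitting gives $x_{li}=1/P$ everywhere, so $F=P\sqrt N$. Two admissible paths of different demands share exactly one link. With $K$ paths per demand, each chosen path therefore has at least $P-NK$ links used by no other demand. These links alone give $F\ge N(P-NK)$. Letting $P\to\infty$ finishes the proof. ∎

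## VI. Example

We close by comparing provisioning rules on the grid of Corollary 5. Let $\epsilon$ and $\kappa$ be fixed, and let the means lie in $[d,\kappa d]$.

The traditional rule considered in [1] routes on shortest paths and sets $c_l=y_l/\rho$ for a common utilization $\rho$. Its reserve is $(1/\rho-1)M$, where $M=\Theta(dn^{5/2})$.

Take a loaded link leaving the corner $(1,1)$, say the horizontal one. A shortest path through it either starts at the corner or goes from column $1$ to row $1$. So at most $2n$ demands use it, and Cauchy–Schwarz gives
$$y_l\le\kappa d\sqrt{2nb_l}/\sigma .$$
By (2), feasibility forces $1/\rho-1=\Omega(\sigma/(d\sqrt n))$. The reserve is therefore $\Omega(\sigma n^2)$, however ties between shortest paths are broken.

Next, route each demand along its row and then along its column, and use the margins (3). Every link carries $O(n^{3/2})$ demands, and a constant fraction of the links carry $\Omega(n^{3/2})$. Hence $F=\Theta(\sigma n^{7/4})$. Table I collects these bounds together with Corollary 5.

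**TABLE I. Reserve on the square grid with $n$ nodes**

| Design | Reserve divided by $\sigma$ |
|---|---|
| Common utilization limit, as in the baseline of [1] | $\Omega(n^2)$ |
| Margins (3), row-then-column paths | $\Theta(n^{7/4}\sqrt{\log n})$ |
| Best design with two paths per demand | $\Theta(n^{3/2}(\log n)^{3/2})$ |
| Best design with $K\le n$ paths per demand | $\Theta(n^{3/2}(\log n)^{3/2}/\sqrt{\log 2K})$ |
| Best design with unrestricted splitting | $\Theta(n^{3/2}\log n)$ |

On this family, choosing the paths well saves a polynomial factor in reserve, and adding many more paths saves a further $\Theta(\sqrt{\log n})$. Replacing the union bound of [1] by the exact chance constraint improves the best $K$-path reserve by only a constant factor. For fixed $d$ and $\sigma$, all of these savings are of lower order than the mean cost $M$.

Two questions remain. We do not know whether Theorem 6 improves to $O(1+\sqrt{\log N/\log 2K})$ with $K$ paths in every network with symmetric prices. We have also not treated several seasonal scenarios, where the same $K$ paths must serve different mean traffic matrices.
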